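\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\D{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cW{{\mathcal W}}
\def\bw{{\bf w}}
\def\bg{{\bf g}}
\def\bs{{\bf s}}
\def\bu{{\bf u}}
\def\bpi{{\boldsymbol\pi}}
\def\I{{\bf I}}
\def\Q{{\bf Q}}
\def\one{{\bf 1}}

\title{\vspace{-1.25cm}A Sharp Variance Floor for Stochastic Optimizers\\ with Bounded State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.3cm}

\begin{abstract}
\noindent A training loss is a finite sum, so the classical statistical lower bounds stop applying once the data are revisited. Linear rates have been claimed even for optimizers that use nothing but random mini-batches and a few auxiliary vectors. This paper shows how much memory such a rate requires. Consider any optimizer that keeps $S$ bits of state and makes $T$ draws with replacement from $n$ training samples, seeing each sample and its index in full. For every data distribution and every loss with bounded gradient spread, convex or not, we prove that its output satisfies
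\[
\E\|\nabla F(\bw^T)\|^2\ \ge\ \frac{\E V(\bw^T)-o(1)}{n+T}\qquad\text{whenever}\qquad S(n+T)=o(n^2),
\]
where $F$ is the training loss and $V$ is the variance of the sample gradients. The constant is exact. On smooth strongly convex problems it is attained by the preconditioned stochastic ADMM of Zhou et al., with arbitrary bounded preconditioners and heterogeneous nodes, once the penalty is held fixed and the iterates are averaged. The range is exact up to logarithms, since linear convergence becomes possible at $T\approx n^2/S$.
\end{abstract}

\section{Introduction}

Learning models are usually trained by drawing random mini-batches from a fixed dataset for many epochs. The state of the optimizer consists of the parameters and a few vectors of the same size, and it does not grow with the dataset. How fast can such a method drive the gradient of the training loss to zero? We first review the algorithms and lower bounds that lead to this question.

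\subsection{SGD-based learning algorithms}

Stochastic gradient descent (SGD \cite{RM}) and adaptive variants such as Adam \cite{Adam} have a small state. With iterate averaging, SGD converges at the rate $1/T$ on smooth strongly convex problems, with a constant determined by the gradient variance at the solution \cite{Ruppert,PJ,BM}. Variance-reduced methods converge linearly, but they need additional resources. SAG \cite{SAG} and SAGA \cite{SAGA} keep a record for each sample, and SVRG \cite{SVRG} periodically passes through all the data. Avoiding both costs remains an active goal \cite{SILAGE}.

\subsection{ADMM-based learning algorithms}

The same division appears for the alternating direction method of multipliers (ADMM). Its basic stochastic version is sublinear \cite{Ouyang}, and faster versions use full gradients \cite{Huang}. Zhou, Wang, Luo, Zhu and Li \cite{PISA} proposed a preconditioned inexact stochastic ADMM (PISA) that needs neither a table nor a full gradient. They observed that the gradient noise of a finite dataset is automatically bounded on bounded regions. They then stated a rate $\E\|\nabla F(\bw^T)\|^2=O(\gamma^T)$ with no assumption on variance or on heterogeneity between nodes.

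With a geometrically increasing penalty, however, the limit of PISA need not be stationary (Remark \ref{rem:stall}). The question behind the claim remains. Could a better penalty, a better preconditioner, or an entirely different update rule use the finiteness of the data to escape the variance?

\subsection{Lower bounds}

Statistical lower bounds \cite{NY,DR} concern the population loss. They do not constrain the training loss for $T\gg n$, when an unrestricted algorithm has seen nearly every sample. Finite-sum oracle bounds \cite{WS,PTJ} place no limit on memory and allow linear convergence. Memory--query trade-offs for convex optimization \cite{MSSV,MNS} concern exact oracles in high dimension and involve no sampling.

Two lines of work are closer. Arjevani \cite{Arj} proved that $\Omega(n^2)$ draws are needed for accuracy $O(n^{-2})$ if sample indices are hidden; see \cite{ADJL} for a matching method. That obstruction relies on repeated samples and disappears when indices are visible. In complexity theory, Raz and Zhan \cite{RZ} studied bounded-memory programs that read random coordinates of a bit string together with their indices. They proved a quadratic time--space bound for computing parity or majority with zero error, and Dinur \cite{Dinur} extended it to bounded error, up to logarithms. These results concern the exact value of a fixed Boolean function. An optimizer needs only an approximation, and it chooses the statistic $\nabla F(\bw^T)$ itself after seeing the data.

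\subsection{Contributions}

The contributions are threefold. Table \ref{tab} compares them with earlier bounds.

\textit{a) A variance floor for every problem.} No optimizer with $S$ bits of state can improve on $V/(n+T)$ while $S(n+T)=o(n^2)$ (Theorem \ref{thm:floor}). This holds for each loss and each data distribution, even if the optimizer knows both. It requires neither convexity nor smoothness, and it permits any computation on a drawn sample, including Hessians, proximal steps and gradients at several points.

\textit{b) Exact optimality of averaged PISA.} With a fixed penalty and averaging, PISA attains the floor, including its constant, on smooth strongly convex problems (Theorem \ref{thm:pisa}). Only the variance within each node enters the leading term. Heterogeneity between nodes is therefore free to first order, as Zhou et al.\ intended.

\textit{c) The onset of linear convergence.} On the same problems, a linear rate is available on the time scale $n^2\log n/S$ (Theorem \ref{thm:linear}). Thus $S$ bits of state suffice to escape the variance after about $n/S$ epochs, and not before.

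\begin{table}[h]
\centering\small
\caption{Lower bounds for sampling with replacement.}\label{tab}
\begin{tabular}{llllll}
\hline
Refs. & Target & Indices & Memory & Problems & Bound\\\hline
\cite{NY,DR} & population loss & -- & any & (local) worst case & error $\gtrsim 1/T$\\
\cite{Arj} & training loss & hidden & any & worst case & $T\gtrsim n^2$ for error $O(n^{-2})$\\
\cite{RZ,Dinur} & exact value & visible & $S$ bits & Boolean functions & $ST=\widetilde\Omega(n^2)$\\
Ours & training loss & visible & $S$ bits & every instance & error $\ge (V-o(1))/(n+T)$\\\hline
\end{tabular}
\end{table}

\subsection{Organization and Notation}

Section \ref{sec:model} describes the model, Section \ref{sec:floor} presents the lower bound, and Section \ref{sec:sharp} shows that it is sharp. The proofs are in the appendix.

We write $[n]:=\{1,\ldots,n\}$, use $\|\cdot\|$ for the Euclidean norm, and take natural logarithms. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Mutual information is denoted by $\mathsf I$.

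\section{Optimizers with Bounded State}\label{sec:model}

\subsection{Model description}

The samples $z_1,\ldots,z_n$ are held by $m$ nodes. Their index sets $\D_1,\ldots,\D_m$ partition $[n]$ and have equal size. Given a loss $f$, which may include a regularizer, define
\begin{equation}\label{def-V}
\begin{gathered}
F_\nu(\bw):=\frac mn\sum_{i\in\D_\nu}f(\bw;z_i),\qquad F(\bw):=\frac1m\sum_{\nu=1}^mF_\nu(\bw),\\
V(\bw):=\frac1n\sum_{\nu=1}^m\sum_{i\in\D_\nu}\|\nabla f(\bw;z_i)-\nabla F_\nu(\bw)\|^2 .
\end{gathered}
\end{equation}
For $m=1$, $V$ is the usual variance of a stochastic gradient.

\begin{assumption}\label{ass:data}
The samples are independent, and those of node $\nu$ have a common law on a set $\mathcal Z_\nu$. There are $\cW\subseteq\R^d$ and $G>0$ such that $\|\nabla f(\bw;z)-\nabla f(\bw;z')\|\le G$ for all $\bw\in\cW$, $\nu\in[m]$ and $z,z'\in\mathcal Z_\nu$.
\end{assumption}

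The laws of different nodes are unrelated. The bound $G$ exists, for example, when the gradient is continuous and the parameter region and data domain are compact. For a nonsmooth network, $\nabla f$ may be the output of backpropagation, with $\nabla F_\nu$ and $\nabla F$ the corresponding averages.

\subsection{Main model}

An \emph{$S$-bit optimizer} has a state in $\{0,1\}^S$, initialized independently of the data. It visits the nodes cyclically. At step $t\in[T]$ it receives an independent uniform index $i$ from the current node, together with $z_i$, and replaces its state by an arbitrary measurable function of $(t,\text{state},i,z_i)$. Its output $\bw^T\in\cW$ is a function of the final state. The rules may depend on $f$, on the data laws, and on unlimited random bits that are not charged to the state. Expectations are over the data, the draws and these bits.

A mini-batch of size $b$ drawn with replacement counts as $b$ steps. The model covers finite-precision implementations of SGD, Adam, matrix-preconditioned methods, and PISA with any preconditioner whose storage is counted in $S$.

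\subsection{The algorithmic design}

Algorithm \ref{alg} uses the updates of \cite{PISA} with one sample per node and with the regularizer inside $f$. We hold the penalty fixed and average the iterates. Each preconditioner may depend on the current sample and may differ between nodes.

\begin{algorithm}[h]
Set $K=\lfloor T/m\rfloor$, $K_0=\lceil K^{5/6}\rceil$, $\sigma=K^{2/3}$, and $\bw^1=\bpi_\nu^0=0$. Fix $\eta\ge0$.

\For{$k=1,\ldots,K$}{
\For{$\nu=1,\ldots,m$}{
Draw $i\in\D_\nu$, compute $\bg_\nu^k=\nabla f(\bw^k;z_i)$, and choose $0\preceq\Q_\nu^k\preceq\eta\I$.

$\bw_\nu^k=\bw^k-(\sigma\I+\Q_\nu^k)^{-1}(\bpi_\nu^{k-1}+\bg_\nu^k)$,\qquad $\bpi_\nu^k=\bpi_\nu^{k-1}+\sigma(\bw_\nu^k-\bw^k)$.
}
$\bw^{k+1}=\frac1m\sum_{\nu}(\bw_\nu^k+\bpi_\nu^k/\sigma)$.
}
Return the average $\overline\bw$ of $\bw^{K_0+1},\ldots,\bw^K$.
\caption{Averaged PISA with a fixed penalty.}\label{alg}
\end{algorithm}

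\begin{remark}\label{rem:stall}
A geometric penalty cannot be kept. Take $m=1$, $\Q=0$, $f(w;z)=(w-1)^2/2$, and use $\sigma_k=\sigma_0\gamma^{-k}$ in iteration $k$, with any $\sigma_0>2$ and $\gamma\in(0,1)$. With $a_0:=0$ and $a_k:=1-w^k$, the updates give $a_1=1$ and
\[
a_{k+1}=(1-2/\sigma_k)a_k+a_{k-1}/\sigma_k .
\]
Hence $a_k\ge\prod_{j\ge1}(1-2/\sigma_j)>0$ for all $k\ge1$. The stationarity conclusion of \cite[Theorem 3.3]{PISA} therefore fails for every fixed $\gamma$. Its hypothesis $(1-\gamma)/(1-\gamma^T)\to0$ is also not met by any fixed $\gamma<1$.
\end{remark}

\section{The Variance Floor}\label{sec:floor}

\subsection{Main result}

\begin{theorem}\label{thm:floor}
Let Assumption \ref{ass:data} hold with $n\ge2$. Let $T\ge1$ and $S\ge m\log n$, and put
\[
\alpha:=\left(\frac{S(n+T)}{n^2}\right)^{1/20}.
\]
There is an absolute constant $C$ such that every $S$-bit optimizer has the following properties.
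\begin{itemize}
\item[1)] Its output satisfies
\begin{equation}\label{floor}
\E\|\nabla F(\bw^T)\|^2\ \ge\ \frac{\E V(\bw^T)-C\alpha G^2}{n+T}.
\end{equation}
\item[2)] For every $s\ge0$,
\begin{equation}\label{smallball}
\E\left[V(\bw^T)\,\one\Big\{\|\nabla F(\bw^T)\|\le \frac{sG}{\sqrt{n+T}}\Big\}\right]\ \le\ C(s+\alpha)G^2 .
\end{equation}
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:floor}. The second statement shows that the floor is not caused by rare failures. If $V\ge v_0G^2$ on $\cW$, then the probability of the event in \eqref{smallball} is at most $C(s+\alpha)/v_0$.

In the terminology of \cite{PISA}, \eqref{floor} concerns Type II convergence. If $F$ is $L$-smooth, then $F(\bw)-\inf F\ge\|\nabla F(\bw)\|^2/(2L)$, so the same floor, divided by $2L$, holds for Type I convergence. In both cases, a non-vanishing variance can be overcome within $E\ge1$ epochs only with $\Omega(n/E)$ bits of state.

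\begin{remark}
The theorem is informative when the samples greatly outnumber the bits of state and the variance does not vanish. It says nothing about models with $S\ge n$ or about interpolating solutions. Some restriction on $S$ is necessary by Theorem \ref{thm:linear}. Sampling with replacement is also necessary, since one pass without replacement computes $\nabla F$ with a single accumulator. We have not optimized $C$ or the exponent $1/20$, so the result should be read asymptotically.
\end{remark}

\subsection{The key estimate}

As in \cite{Dinur}, we pass to a communication problem. Fix $\alpha>0$, let $q:=\lceil1/\alpha\rceil$, and let $x$ be uniform on $[q]^n$. Players $r=1,\ldots,R$ speak in turn. Player $r$ receives a fresh random set $I_r\subseteq[n]$, which omits each index independently with probability $e^{-\alpha}$. The player sees $I_r$, the values $(x_i)_{i\in I_r}$ and all earlier messages, and writes $S\ge1$ bits, possibly using private randomness.

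After the last message, a vector $\widehat g\in\R^d$ and maps $g_i:[q]\to\R^d$ are chosen as arbitrary functions of the transcript, subject to $\sum_ag_i(a)=0$ and $\|g_i(a)\|\le1$. Put
\[
X:=\sum_{i=1}^ng_i(x_i)-\widehat g,\qquad v:=\frac1n\sum_{i=1}^n\|g_i(x_i)\|^2,\qquad N:=n(1+\alpha R).
\]

\begin{lemma}\label{lem:key}
There are absolute constants $\alpha_0,C>0$ such that, if $\alpha\le\alpha_0$ and $RS\le4\alpha^{19}n$, then for all $t\ge0$,
\[
\E\|X\|^2\ge\frac{n^2}{N}(\E v-C\alpha),\qquad
\E\big[v\,\one\{\|X\|\le t\}\big]\le C\alpha+C(t+1)\frac{\sqrt N}{n}.
\]
\end{lemma}

The proof, in Appendix \ref{app:key}, has the form of a van Trees argument \cite{GL}. Samples are observed without noise, so the usual score function is unavailable. We replace it by likelihood ratios for the experiment in which one index is never drawn. A short transcript leaves most of these ratios close to one. The main difficulty is the interaction between pairs of indices. Its first-order part is a conditional covariance matrix and has a favorable sign. We control the remainder by revealing a few extra bits, using the pinning argument of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}.

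\section{Sharpness}\label{sec:sharp}

In this section $\cW=\R^d$, and the samples are independent with a common law on each node. The bound $G$ is replaced by the following condition. Constants may depend on $\mu,L,B,\eta,m$ and $d$, which are held fixed.

\begin{assumption}\label{ass:sc}
There are $\mu,L,B>0$ such that, for every $z$, $\mu\I\preceq\nabla^2f(\cdot;z)\preceq L\I$, the Hessian is $L$-Lipschitz, and $\|\nabla f(0;z)\|\le B$. We write $\bw^*$ for the minimizer of $F$.
\end{assumption}

\subsection{The constant}

\begin{theorem}\label{thm:pisa}
Under Assumption \ref{ass:sc}, the following statements are valid.
\begin{itemize}
\item[1)] Uniformly over datasets and preconditioners, Algorithm \ref{alg} satisfies
\[
\E\big[\|\nabla F(\overline\bw)\|^2\,\big|\,z_1,\ldots,z_n\big]\le\frac{V(\bw^*)+O(T^{-1/6})}{T}.
\]
It needs $O(md\log T)$ bits in addition to those used for the preconditioners.
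\item[2)] Let $T/n\to\infty$ and $ST/n^2\to0$, with $S\ge C_1md\log T$ for a sufficiently large constant $C_1$. Then the infimum of $\E\|\nabla F(\bw^T)\|^2$ over all $S$-bit optimizers equals $(\E V(\bw^*)+o(1))/T$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:pisa}. The first statement reduces PISA to the averaging argument of \cite{Ruppert,PJ,BM}. The second says that, in this range, no preconditioner, momentum or multiplier can improve the leading constant on any such problem.

\subsection{The range}

\begin{theorem}\label{thm:linear}
Under Assumption \ref{ass:sc}, there are $c,C_2>0$ such that, for $n\ge2$ and $S\ge C_2d\log n$, some $S$-bit optimizer satisfies
\[
\E\|\nabla F(\bw^T)\|^2\le C_2\gamma^T+C_22^{-cS/d},\qquad \gamma:=\exp\left(-\frac{c\min\{S,n\}}{n^2\log n}\right).
\]
\end{theorem}

The proof, in Appendix \ref{app:linear}, uses blockwise coupon collection as in \cite{RZ}. The second term is the rounding error. If $S\le n$ and $S$ exceeds a large multiple of $d\log T$, the right-hand side is $o(1/T)$ once $T$ exceeds a large multiple of $n^2\log^2n/S$. The range of Theorem \ref{thm:floor} is therefore optimal up to a factor $\log^2n$.

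\section{Conclusion}

An optimizer with $S$ bits of state faces the same variance floor on its training loss as it would with fresh data, for about $n/S$ epochs. The floor holds on every instance with bounded gradient spread, and averaged PISA attains it on smooth strongly convex problems. The shape of the transition within the logarithmic window above $n^2/S$ remains open.

\appendix
\section{Appendix: Proofs}

\subsection{Useful facts}

Until the end of Appendix \ref{app:key} we work in the setting of Lemma \ref{lem:key}, with $\alpha_0$ sufficiently small.

\textbf{Extra bits.} Put $D_i^r:=e^\alpha\one\{i\notin I_r\}$. These variables are independent and have mean one. Let $k:=\lceil S\alpha^{-8}\rceil$, so that $k\le n/2$ and $Rk\lesssim\alpha^{11}n$. Player $r$ now also draws a size uniformly from $\{0,\ldots,k-1\}$ and a uniform set $J\subseteq[n]$ of that size, and appends $J$ and $(D_i^r)_{i\in J}$ to the message. Later players ignore this addition, so $X$ and $v$ are unchanged. Denote the enlarged transcript by $Y=(Y_1,\ldots,Y_R)$.

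\textbf{Deleting indices.} For $A\subseteq[n]$, let $p_A^r$ be the probability of the message $Y_r$ given $x$, $Y_{<r}$ and $I_r\cap A=\emptyset$. The product $\prod_rp_A^r$ is the law of the transcript when $A$ is deleted from every round. Directly from the definition,
\begin{equation}\label{delete}
p_A^r\ \text{does not depend on}\ (x_i)_{i\in A},\qquad p^r_{A\cup\{i\}}\le e^\alpha p_A^r\le2p_A^r .
\end{equation}
Let $\ell_A^r:=p_A^r/p_\emptyset^r$. The joint law of $(I_r,Y_r)_{r\le R}$ given $x$ has one factor for each round. Hence $I_1,\ldots,I_R$ are independent given $(x,Y)$, and Bayes' rule gives
\begin{equation}\label{bayes}
\ell_A^r=\E\Big[\prod_{i\in A}D_i^r\,\Big|\,x,Y\Big]=\E\Big[\prod_{i\in A}D_i^r\,\Big|\,x,Y_{\le r}\Big],\qquad \E[\ell_A^r\mid x,Y_{<r}]=1.
\end{equation}
For $i\ne j$, define
\[
\beta_{ij}^r:=\ell_{ij}^r-\ell_i^r\ell_j^r,\qquad
\omega_{ij}^r:=\Big(\sqrt{\ell_{ij}^r}-\sqrt{\ell_i^r\ell_j^r}\Big)^2,\qquad
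\cE_{ij}^r:=\max_{s\le r}\Big(\sum_{u\le s}\beta_{ij}^u\Big)^2+\sum_{s\le r}\omega_{ij}^s .
\]
Then $(\beta_{ij}^r)^2\lesssim\omega_{ij}^r$ by \eqref{delete}, and $\cE_{ij}^r$ is nondecreasing in $r$.

\textbf{A distance.} For a real sequence $y=(y_1,\ldots,y_r)$, define the norm
\[
\|y\|_*:=\max_{s\le r}|y_1+\cdots+y_s|+\Big(\sum_{s\le r}y_s^2\Big)^{1/2}.
\]
Let $P,\widetilde P$ be transcript laws with conditional message probabilities $p^s,\widetilde p^{\,s}$. On a given prefix of length $r$, put $d_r(P,\widetilde P):=\|(\log(p^s/\widetilde p^{\,s}))_{s\le r}\|_*$, with value $\infty$ if either law gives the prefix probability zero. This distance satisfies the triangle inequality and is nondecreasing in $r$. It bounds the absolute log-likelihood ratio of the prefix and of each message in it.

\textbf{The score.} Fix $i$ and the other coordinates $x_{-i}$. Let $P_a$ be the transcript law when $x_i=a$, and let $P_\bot$ be the law with $i$ deleted. Define
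\[
\rho_i:=\max_{a\in[q]}d_R(P_\bot,P_a),\quad h_i:=(1-\rho_i/\alpha^2)_+,\quad \Lambda_i:=\prod_{r}\ell_i^r,\quad W_i:=h_i\Lambda_i\,g_i(x_i).
\]
The cutoff $h_i$ depends only on $(x_{-i},Y)$. Since $P_a(Y)\Lambda_i=P_\bot(Y)$ when $x_i=a$, and $\sum_ag_i(a)=0$, we have
\begin{equation}\label{orth}
\E\langle\psi(x_{-i},Y),W_i\rangle=0\qquad\text{for every function }\psi .
\end{equation}

\subsection{Key lemmas}

\begin{lemma}\label{lem:info}
It holds that $\sum_i\sum_r\E(\ell_i^r-1)^2\lesssim\alpha^{11}n$ and $\sum_{i\ne j}\E\,\cE_{ij}^R\lesssim\alpha^8Rn$.
\end{lemma}

\begin{proof}
Fix $r$, condition on $(x,Y_{<r})$, and omit the superscript $r$. Independence of the $D_i$ gives $\sum_i\mathsf I(D_i;Y_r)\le\mathsf I(D;Y_r)\le S+k\le2k$. By Pinsker's inequality and \eqref{bayes}, $\sum_i\E(\ell_i-1)^2\lesssim k$. Summing over $r$ proves the first claim.

Let $H^r$ be the conditional covariance matrix of $(\ell_i)_i$. We have just shown that ${\rm tr}\,H^r\lesssim k$. By \eqref{bayes}, $0\preceq H^r\preceq{\rm Cov}(D)=(e^\alpha-1)\I\preceq\I$. Thus, with $\|\cdot\|_F$ the Frobenius norm,
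\begin{equation}\label{drift}
\|H^r\|_F^2\lesssim k,\qquad \E[\beta_{ij}^r\mid x,Y_{<r}]=-H_{ij}^r .
\end{equation}

Next, let $M$ be the original $S$-bit message. Let $\phi(t)$ be the average of $\mathsf I(D_j;M\mid D_J)$ over $|J|=t$ and $j\notin J$. The chain rule gives $\sum_{t<n}\phi(t)\le S$. Because the $D_i$ are independent, $\phi(t+1)-\phi(t)$ is the average of $\mathsf I(D_i;D_j\mid M,D_J)$ over $|J|=t$ and distinct $i,j\notin J$. In particular $\phi$ is nondecreasing, so $\phi(k)\le S/(n-k)\le2S/n$. Pairs that meet $J$ have zero conditional information. Averaging over $t<k$ therefore yields
\[
\sum_{i\ne j}\mathsf I(D_i;D_j\mid Y_r)\le n^2\phi(k)/k\le2\alpha^8n .
\]
The relative entropy of laws $p,p'$ is at least $\sum(\sqrt p-\sqrt{p'})^2$. Apply this to the posterior law of $(D_i,D_j)$ and the product of its marginals, and keep only the outcome $i,j\notin I_r$. This gives $\sum_{i\ne j}\E\omega_{ij}^r\lesssim\alpha^8n$.

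Finally, $\beta_{ij}^r+H_{ij}^r$ is a martingale difference sequence. Doob's inequality, Cauchy--Schwarz and \eqref{drift} give
\[
\sum_{i\ne j}\E\,\cE_{ij}^R\lesssim\sum_r\sum_{i\ne j}\E\omega_{ij}^r+R\sum_r\E\|H^r\|_F^2\lesssim\alpha^8Rn+R^2k\lesssim\alpha^8Rn.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cut}
It holds that $\sum_i\E(1-h_i\Lambda_i)_+\lesssim\alpha^2n$.
\end{lemma}

\begin{proof}
Fix $i$ and $x_{-i}$, and put $\lambda:=\alpha^4$. Consider a prefix with positive $P_\bot$-probability on which $\max_ad_r(P_\bot,P_a)$ exceeds $\lambda$ for the first time in its last round $r$. Let $a$ attain the maximum. By \eqref{delete}, the $P_\bot$-probability of the prefix is at most $2e^\lambda$ times its $P_a$-probability.

On this prefix, with $x_i=a$, we have $\|(\ell_i^s-1)_{s\le r}\|_*>\lambda/4$. Otherwise the bound $|\log y-(y-1)|\le(y-1)^2$ for $|y-1|\le1/2$ would give $d_r(P_\bot,P_a)\le\lambda$. Under $P_a$, the terms $\ell_i^s-1$ are martingale differences. The inequalities of Doob and Markov therefore yield
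\[
P_\bot(\rho_i>\lambda)\lesssim\lambda^{-2}\sum_{a\in[q]}\sum_r\E_{P_a}(\ell_i^r-1)^2 .
\]
On $\{\rho_i\le\lambda\}$ we have $P_a\ge e^{-\lambda}P_\bot$ for every $a$, so $P_a(\rho_i>\lambda)\le\lambda+P_\bot(\rho_i>\lambda)$. On the same event, $h_i\Lambda_i\ge(1-\alpha^2)e^{-\lambda}\ge1-2\alpha^2$. Average over $x$, sum over $i$, and use Lemma \ref{lem:info}. The result is at most a constant times $\alpha^2n+q\lambda^{-2}\alpha^{11}n\lesssim\alpha^2n$.
\end{proof}

When the denominators are positive, put $c_{ij}^r:=\beta_{ij}^r/(\ell_i^r\ell_j^r)$ and $\Theta_{ij}:=\sum_rc_{ij}^r$. This is always the case when $h_ih_j>0$. Terms containing a zero cutoff are understood to be zero.

\begin{lemma}\label{lem:pair}
For $i\ne j$, it holds that $\big|\E[\langle W_i,W_j\rangle(1+\Theta_{ij})]\big|\lesssim\alpha^{-6}\,\E\,\cE_{ij}^R$.
\end{lemma}

\begin{proof}
Fix all coordinates of $x$ except $i$ and $j$. For $a,b\in[q]\cup\{\bot\}$, let $P_{ab}$ be the transcript law with $x_i=a$ and $x_j=b$, where $\bot$ means deletion. Let $p_{ab}^r$ be its message probabilities. For $a,b\in[q]$, a subscript $ab$ on $\Theta,\omega$ or $\cE$ denotes the value for the pair $(i,j)$ at $(x_i,x_j)=(a,b)$. At this point,
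\[
\ell_i^r=\frac{p^r_{\bot b}}{p^r_{ab}},\qquad \ell_j^r=\frac{p^r_{a\bot}}{p^r_{ab}},\qquad \ell_{ij}^r=\frac{p^r_{\bot\bot}}{p^r_{ab}},\qquad
\kappa_{ab}^r:=\log\frac{p^r_{\bot\bot}\,p^r_{ab}}{p^r_{a\bot}\,p^r_{\bot b}}=\log(1+c_{ij}^r).
\]
Set $\kappa_{ab}^r=0$ if $a$ or $b$ is $\bot$. Define $Z_r:=\max_{a,b}\|(\kappa_{ab}^s)_{s\le r}\|_*$, with $Z_0=0$, and with $Z_r=\infty$ if some $P_{ab}$ gives the prefix probability zero. Finally, put $\mathcal S:=\sum_{a,b\in[q]}\E_{P_{ab}}\cE_{ab}^R$.

\textbf{Part 1: nearby laws.} Let $a,b\in[q]$ and suppose that $d_r(P_{\bot b},P_{ab})$ and $d_r(P_{a\bot},P_{ab})$ are $O(1)$. Then $|c^s-\beta^s|\lesssim|\beta^s|(|\log\ell_i^s|+|\log\ell_j^s|)$ for $s\le r$. By Cauchy--Schwarz,
\begin{equation}\label{near1}
\max_{s\le r}\Big(\sum_{u\le s}c^u\Big)^2+\sum_{s\le r}(c^s)^2\lesssim\cE_{ab}^r .
\end{equation}
Suppose also that $d_r(P_{\bot\bot},P_{ab})=O(1)$. Then $\|(\kappa^s_{ab})_{s\le r}\|_*=O(1)$. Consequently $|\kappa^s|\asymp|c^s|$, $|\kappa^s-c^s|\lesssim(c^s)^2$, and $\sum_{s\le r}(c^s)^2\lesssim\min\{1,\cE_{ab}^r\}$. Using \eqref{near1} and $(1+y)e^{-y}=1+O(y^2)$ for bounded $y$, we obtain
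\begin{equation}\label{near2}
\|(\kappa_{ab}^s)_{s\le r}\|_*^2\lesssim\cE_{ab}^r,\qquad
\Big(1+\sum_{s\le r}c^s\Big)\exp\Big(-\sum_{s\le r}\kappa_{ab}^s\Big)=1+O(\cE_{ab}^r).
\end{equation}

Call $(a_0,b_0)\in[q]^2$ an \emph{anchor} of a prefix of length $r$ if all laws $P_{ab_0}$ and $P_{a_0b}$, with $a,b\in[q]\cup\{\bot\}$, are within $d_r$-distance $1$ of $P_{a_0b_0}$. If $h_ih_j>0$ at $(a_0,b_0)$, then this point is an anchor of the transcript and of all its prefixes. The identity
\[
\log\frac{p_{ab}\,p_{a_0b_0}}{p_{ab_0}\,p_{a_0b}}=\kappa_{ab}-\kappa_{ab_0}-\kappa_{a_0b}+\kappa_{a_0b_0}
\]
shows that
\begin{equation}\label{anchor}
\text{if $(a_0,b_0)$ is an anchor and $Z_r\le1$, then $d_r(P_{ab},P_{a_0b_0})\le6$ for all $a,b$.}
\end{equation}

\textbf{Part 2: large interactions are rare.} For each $(a_0,b_0)\in[q]^2$, we claim that
\begin{equation}\label{rare}
P_{a_0b_0}\big((a_0,b_0)\text{ is an anchor of $Y$ and }Z_R>1\big)\lesssim\mathcal S .
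\end{equation}
Consider a prefix $y$ of length $r$ with this anchor and with $Z_{r-1}\le1<Z_r$. By \eqref{anchor}, all laws give comparable probabilities to its first $r-1$ messages. Write $p_{ab}$ for the probabilities of the last message, and put $p_0:=p_{a_0b_0}$. The anchor property and \eqref{delete} show that $p_{a\bot},p_{\bot b},p_{\bot\bot}\lesssim p_0$, and that every entry is at least $p_{\bot\bot}/4$. For $a,b\in[q]$ with $p_{ab}>0$,
\[
p_{ab}\,\omega_{ab}^r=\Big(\sqrt{p_{\bot\bot}}-\sqrt{p_{a\bot}p_{\bot b}/p_{ab}}\Big)^2 .
\]
Let $C_0$ be a large absolute constant. There are three cases.
\begin{itemize}
\item[i)] $p_{\bot\bot}\le p_0/100$. At $(a_0,b_0)$ the second square root is at least $\sqrt{p_0}/e$. Hence $p_0\,\omega^r_{a_0b_0}\gtrsim p_0$.
\item[ii)] $p_{\bot\bot}>p_0/100$ and $p_{ab}\ge C_0p_0$ for some $a,b\in[q]$. At this point the second square root is at most $\sqrt{p_0}/20$. Hence $p_{ab}\,\omega_{ab}^r\gtrsim p_0$.
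\item[iii)] Otherwise all entries are comparable to $p_0$, so all laws are within $d_r$-distance $O(1)$ of each other. By \eqref{near2}, $\cE_{ab}^r\gtrsim Z_r^2>1$ for some $a,b\in[q]$.
\end{itemize}
In every case $P_{a_0b_0}(y)\lesssim\sum_{a,b\in[q]}P_{ab}(y)\cE_{ab}^r(y)$, where terms of probability zero are omitted. None of these prefixes extends another, and $\cE^r$ is nondecreasing. Summing over them proves \eqref{rare}.

\textbf{Part 3: cancellation.} Write $h_i(b)$ and $h_j(a)$ to display the remaining dependence of the cutoffs on $x$. For a transcript $Y$, put
\[
\Gamma(Y):=\sum_{a,b\in[q]}P_{ab}(Y)\,\langle g_i(a),g_j(b)\rangle\,h_i(b)h_j(a)\,\Lambda_i\Lambda_j\,(1+\Theta_{ab}).
\]
Only anchors contribute. By \eqref{near1}, the term of an anchor $(a,b)$ is $O(P_{ab}(Y)(1+\cE_{ab}^R))$. Hence \eqref{rare} gives $\sum_{Y:Z_R>1}|\Gamma(Y)|\lesssim q^2\mathcal S$.

Now let $Z_R\le1$ and suppose that $Y$ has an anchor. By \eqref{anchor}, all laws are comparable on $Y$ and \eqref{near2} applies at every point of $[q]^2$. Since $P_{ab}\Lambda_i\Lambda_j=P_{\bot\bot}\exp(-\sum_r\kappa_{ab}^r)$,
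\[
\Gamma(Y)=P_{\bot\bot}(Y)\left[\Big\langle\sum_ah_j(a)g_i(a),\ \sum_bh_i(b)g_j(b)\Big\rangle+O\Big(\sum_{a,b}\cE_{ab}^R\Big)\right].
\]
We have $\log\ell_i^r=\log(p^r_{\bot\bot}/p^r_{a\bot})-\kappa_{ab}^r$, and the first term does not depend on $b$. Changing $b$ therefore changes $\rho_i$ by at most $2Z_R$, and $h_i(b)$ by at most $2Z_R/\alpha^2$. As $\sum_bg_j(b)=0$, the second vector in the inner product has norm at most $2qZ_R/\alpha^2$. The same holds for the first. By \eqref{near2}, $Z_R^2\lesssim\sum_{a,b}\cE_{ab}^R$, so $|\Gamma(Y)|\lesssim q^2\alpha^{-4}\sum_{a,b}P_{ab}(Y)\cE_{ab}^R$.

Altogether, $\sum_Y|\Gamma(Y)|\lesssim\alpha^{-6}\mathcal S$. Dividing by $q^2$ and averaging over the other coordinates proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{proof}
Put $W:=\sum_iW_i$ and
\[
U:=\sum_iW_i\Big[1+\sum_r\Big(\frac{D_i^r}{\ell_i^r}-1\Big)\Big].
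\]
Given $(x,Y)$, the variables $D_i^r/\ell_i^r-1$ are centered and independent across rounds. Within a round, their covariance is $c_{ij}^r$ for $i\ne j$, and their variance is $e^\alpha/\ell_i^r-1$. Since $W=\E[U\mid x,Y]$, Jensen's inequality gives
\[
\E\|W\|^2\le\sum_i\E\Big[\|W_i\|^2\Big(1+\sum_r\big(e^\alpha/\ell_i^r-1\big)\Big)\Big]+\sum_{i\ne j}\E\big[\langle W_i,W_j\rangle(1+\Theta_{ij})\big].
\]
If $h_i>0$, then $\Lambda_i\le e^{\alpha^2}$ and $\ell_i^r\ge e^{-\alpha^2}$. The first sum is thus at most $(1+O(\alpha))N\,\E v$. By Lemmas \ref{lem:pair} and \ref{lem:info}, the second is $O(\alpha^2Rn)=O(\alpha N)$. As $v\le1$,
\begin{equation}\label{score}
\E\|W\|^2\le N(\E v+C\alpha).
\end{equation}

The vector $X-g_i(x_i)$ is a function of $(x_{-i},Y)$. For any map $\Phi:\R^d\to\R^d$, identity \eqref{orth} therefore gives
\begin{equation}\label{parts}
\E\langle\Phi(X),W\rangle=\sum_i\E\Big[h_i\Lambda_i\big\langle\Phi(X)-\Phi(X-g_i(x_i)),\,g_i(x_i)\big\rangle\Big].
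\end{equation}
First let $\Phi$ be the identity. By Lemma \ref{lem:cut}, the right-hand side is at least $n(\E v-C\alpha)$. Cauchy--Schwarz and \eqref{score} yield
\[
\E\|X\|^2\ge\frac{n^2}{N}\cdot\frac{(\E v-C\alpha)_+^2}{\E v+C\alpha}\ge\frac{n^2}{N}(\E v-3C\alpha).
\]
Next let $\Phi$ be the projection onto the ball of radius $t+1$ centered at zero. This map is monotone, so every inner product on the right of \eqref{parts} is nonnegative. It equals $\|g_i(x_i)\|^2$ when $\|X\|\le t$. Hence
\[
n\big(\E[v\,\one\{\|X\|\le t\}]-C\alpha\big)\le(t+1)\,\E\|W\|\lesssim(t+1)\sqrt N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:floor}}\label{app:floor}

\begin{proof}
Since $V\le G^2$, both claims are trivial, for large $C$, unless $\alpha$ is below a small absolute constant. They are linear in expectations, so we may condition on the optimizer's random bits and take it to be deterministic.

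\textbf{Part 1: a finite alphabet.} We use a supersample, in the manner of \cite{SZ}. For each $i$, draw $q$ independent copies $z_{i,1},\ldots,z_{i,q}$ from the law of its node. Let $x$ be uniform on $[q]^n$ and set $z_i:=z_{i,x_i}$. This gives the data the correct law. We condition on all the copies and make them known to the players.

\textbf{Part 2: rounds.} Cut the run into $R:=\lceil T/t_0\rceil$ rounds of $t_0:=m\lfloor\alpha(1-\alpha)n/m\rfloor$ steps, the last possibly shorter. From $S\ge m\log n$ and $S/n\le\alpha^{20}$ we get $n/m\ge\alpha^{-20}\log n$. Thus $t_0\ge\alpha(1-2\alpha)n$, and
\[
N=n(1+\alpha R)\le(1+3\alpha)(n+T),\qquad R(S+1)\le\frac{4S(n+T)}{\alpha n}=4\alpha^{19}n .
\]
For each round and node, extend the optimizer's draws to an infinite independent sequence of uniform indices. Keep an initial segment whose length is an independent Poisson variable of mean $\alpha n/m$. Let $I_r$ consist of the indices occurring in the segments of round $r$. By Poisson splitting, it omits each index independently with probability $e^{-\alpha}$. Given $I_r$, the segments are independent of $x$ and can be generated with private randomness.

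If every segment has at least $t_0/m$ terms, player $r$ runs the optimizer through the round and writes its state. Otherwise the player declares failure, using one more bit. A Chernoff bound, with $R\le T\le n^2$ and $m\le n$, shows that the probability of any failure is at most $Rm\exp(-\alpha^3n/(2m))\le1/n\le\alpha$.

\textbf{Part 3: the statistic.} If a failure occurs, set $g_i=0$ and $\widehat g=0$. Otherwise the transcript determines $\bw:=\bw^T$, and we set
\[
\overline g_i:=\frac1q\sum_{a=1}^q\nabla f(\bw;z_{i,a}),\qquad g_i(a):=\frac{\nabla f(\bw;z_{i,a})-\overline g_i}{G},\qquad \widehat g:=-\frac1G\sum_i\overline g_i .
\]
These choices are admissible. They give $X=n\nabla F(\bw)/G$ on success and $X=0$ on failure. Apply Lemma \ref{lem:key} and then average over the copies.

It remains to compare $v$ with $V$. Given $x$, the actual data and all the draws, the unused copies are still independent samples from their laws. Let $\mathbf m_\nu(\bw)$ be the population mean of $\nabla f(\bw;\cdot)$ on node $\nu$. On success, Jensen's inequality shows that the conditional mean of $G^2v$ is at least
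\[
\Big(1-\frac1q\Big)^2\frac1n\sum_\nu\sum_{i\in\D_\nu}\|\nabla f(\bw;z_i)-\mathbf m_\nu(\bw)\|^2\ \ge\ (1-2\alpha)V(\bw),
\]
because the empirical mean minimizes the sum of squared deviations. Hence $G^2\E v\ge\E V(\bw^T)-3\alpha G^2$, and the first bound of Lemma \ref{lem:key} gives \eqref{floor}.

The event in \eqref{smallball} does not involve the unused copies, so the same comparison holds with its indicator inserted. The second bound of Lemma \ref{lem:key}, with $t=sn/\sqrt{n+T}$, gives \eqref{smallball}, since $\sqrt{n+T}/n\le\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pisa}}\label{app:pisa}

\begin{proof}
1) Fix the data and let $T$ be large. Let $\bg_k(\cdot)$ be the average gradient of the $m$ samples drawn in iteration $k$. Define the SGD sequence $\bs^1=0$, $\bs^{k+1}=\bs^k-\bg_k(\bs^k)/\sigma$. Each update map is a contraction with factor $1-\mu/\sigma$, so $\|\bs^k\|\le B/\mu$. Also $\|\bw^*\|\le B/\mu$.

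Let $\overline\bpi^k$ be the average multiplier and put $\bu^k:=\bw^k-\overline\bpi^{k-1}/\sigma$. The updates imply
\[
\bu^{k+1}=\bu^k+\overline\bpi^k/\sigma,\qquad
\|\bpi_\nu^k+\bg_\nu^k\|\le(\eta/\sigma)\|\bpi_\nu^{k-1}+\bg_\nu^k\| .
\]
As long as $\|\bw^k\|\le B/\mu+1$, the gradients are bounded. For $\sigma\ge2\eta$ the multipliers are then bounded too, and $\bpi_\nu^k=-\bg_\nu^k+O(1/\sigma)$. It follows that
\[
\bu^{k+1}=\bu^k-\bg_k(\bu^k)/\sigma+O(\sigma^{-2}).
\]
By contraction, $\bu^{k+1}-\bs^{k+1}$ and $\bw^{k+1}-\bs^{k+1}$ are $O(1/\sigma)$. For large $T$ this keeps $\bw^{k+1}$ in the ball, so the estimates hold for all $k$ by induction. They remain valid if the stored vectors are rounded to accuracy $\sigma^{-3}$, which gives the memory bound.

Put $\Delta_k:=\bs^k-\bw^*$ and $\xi_k:=\bg_k(\bs^k)-\nabla F(\bs^k)$. The $\xi_k$ are bounded martingale differences with conditional second moment $V(\bs^k)/m$. Expanding the update gives
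\begin{align*}
\E\|\Delta_{k+1}\|^2&\le(1-\mu/\sigma)\E\|\Delta_k\|^2+O(\sigma^{-2}),\\
\E\|\Delta_{k+1}\|^4&\le(1-\mu/\sigma)\E\|\Delta_k\|^4+O(\sigma^{-2}\E\|\Delta_k\|^2+\sigma^{-4}).
\end{align*}
Since $K_0/\sigma\ge K^{1/6}$, we obtain $\E\|\Delta_k\|^2=O(\sigma^{-1})$ for $k\ge K_0/2$, and then $\E\|\Delta_k\|^4=O(\sigma^{-2})$ for $k\ge K_0$.

Let $K':=K-K_0$. Expand $\nabla F$ at $\bw^*$, use the Lipschitz Hessian, and telescope the SGD updates. With sums over $K_0<k\le K$, this gives
\[
\nabla F(\overline\bw)=-\frac1{K'}\sum_k\xi_k+\frac{\sigma(\Delta_{K_0+1}-\Delta_{K+1})}{K'}+O\Big(\frac1\sigma+\frac1{K'}\sum_k\|\Delta_k\|^2\Big).
\]
The last two terms have $L^2$-norm $O(K^{-2/3})$. Since $V$ is Lipschitz on bounded sets, uniformly in the data, the first has second moment $(V(\bw^*)+O(\sigma^{-1/2}))/(mK')$. This proves the claim.

2) The upper bound follows from part 1) with $\Q=0$. For the lower bound, replace any output of norm greater than $2B/\mu$ by zero. This cannot increase $\|\nabla F\|$, because $\|\nabla F(\bw)\|\ge\mu\|\bw\|-B$ and $\|\nabla F(0)\|\le B$. Assumption \ref{ass:data} then holds on this ball with a constant $G$.

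If $\E\|\nabla F(\bw^T)\|^2\ge G^2/T$, there is nothing to prove. Otherwise strong convexity gives $\E\|\bw^T-\bw^*\|=O(T^{-1/2})$, and hence $\E V(\bw^T)=\E V(\bw^*)+o(1)$. Apply \eqref{floor}, noting that $\alpha\to0$ and $(n+T)/T\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\begin{proof}
Split $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b:=\min\{n,\lfloor S/2\rfloor\}$. Starting from $\bw=0$, the optimizer makes repeated attempts to compute $\nabla F(\bw)$. An attempt devotes $n\lceil\log(2n)\rceil$ draws to each block in turn. A $b$-bit table records which indices of the current block have appeared. At the first appearance of each, its gradient is added to an accumulator and a counter is increased.

An index is missed with probability at most $1/(2n)$. Hence the counter reaches $n$ with probability at least $1/2$, independently in each attempt. In that case the optimizer takes a gradient step of size $1/L$. Otherwise it leaves $\bw$ unchanged.

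The remaining bits suffice to store the counter and to perform these operations with accuracy $\delta=2^{-c'S/d}$, for a small constant $c'>0$. A successful attempt gives $\|\bw^+-\bw^*\|\le(1-\mu/L)\|\bw-\bw^*\|+O(\delta)$, so the iterates remain bounded. After $j$ attempts,
\[
\E\|\bw-\bw^*\|^2\le\frac{2B^2}{\mu^2}\Big(1-\frac{\mu}{2L}\Big)^j+O(\delta^2).
\]
Each attempt uses $O(n^2\log n/\min\{S,n\})$ draws, and $\|\nabla F(\bw)\|\le L\|\bw-\bw^*\|$. This proves the theorem.
\end{proof}

\end{document}
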